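# Instance-Optimal Regret Bounds at Every Time Horizon for Bandits with Unbounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest regret achievable on a given multi-armed bandit instance with unbounded rewards at a given horizon $T$. We determine it up to universal constants for every Gaussian instance and every $T$, with no restriction on the number of arms, the size of the means, or the number of optimal arms. The answer is an explicit formula that contains an entropy of the gaps. The lower bound holds even for a player who is told all the means up to their order. We then give an algorithm for sub-Gaussian rewards that knows only $T$ and the optimal mean. It matches the formula up to two single-arm terms, neither of which can be dropped. With this knowledge, the best possible ratio to the instance optimum is $\Theta(\ln\ln T)$ for bounded gaps, and it can be polynomial in $T$ for unbounded gaps. As an application, the optimal regret for $K$ evenly spaced means has order $\min\{K\ln K\ln\ln K,\sqrt{T\ln T\ln\ln T}\}$.

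## 1 Introduction

In a Multi-armed Bandit (MAB), a player repeatedly pulls one of $K$ arms and sees only the reward of that arm. The player must explore to find a good arm and exploit to profit from it. Regret measures what is lost relative to always pulling the best arm. Two classical rates describe this loss. The worst case over instances with bounded means has order $\sqrt{KT}$ [2]. On a fixed instance, an algorithm that is good on all instances pays order $\ln T$ as $T\to\infty$ [14]. Neither rate says how hard a particular instance is at a particular horizon.

The question is pressing for unbounded rewards, where a single pull can be arbitrarily costly and the worst case is infinite. Xu and Klabjan [19] show that EXP-type algorithms have regret of order $\sqrt T$, up to logarithms, on sub-Gaussian instances once $T$ is large. They also show that, on Gaussian instances with two types of arms, every algorithm has linear regret until $T$ reaches a threshold that depends on the instance. They leave open the lower bound for large $T$ and the behavior of regret at arbitrary $T$. Their lower bound assumes nothing about the algorithm's performance on other instances. We keep this feature and ask for the best possible bound of this kind.

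We answer the question for all Gaussian instances and all horizons. Up to universal constants, the optimal strategy fixes a tolerance, screens randomly drawn arms one at a time, and stays with the first arm it cannot reject. The cost of screening includes an entropy term, because a good arm must survive tests at many scales. The main difficulty is to show that this entropy is unavoidable. A player who knows the means can revisit arms, count those it has identified, and reason by elimination. It also owes no guarantee on any other instance, so the usual comparisons with perturbed instances are unavailable. We use the better arms of the same instance as decoys for each inferior arm.

We also show that little knowledge is needed to approach this optimum. An algorithm that is given only the optimal mean and the horizon can learn the tolerance, and how to divide its error probability among scales, from its own rejections. This also determines the size of the bounded regret available when the optimal mean is known, a question raised in [5].

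Section 2 reviews earlier work. Section 3 presents the formula and the algorithms. Appendix A states the lower bounds, Appendices B–D contain the proofs, and Appendix E summarizes what is settled and what remains open.

## 2 Literature Review

Bandits whose reward distributions are known up to order go back to Feldman [10] and Rodman [16], who find optimal strategies in models with two distributions. Lai and Robbins [13] obtain bounded regret for two arms. Bubeck, Perchet and Rigollet [5] find the order $1/\Delta$ for two arms with a small gap $\Delta$. For $K$ arms, their upper bounds carry logarithmic factors, and they list the exact dependence on the parameters as an open problem. Garivier, Ménard and Stoltz [11] obtain regret of order $\sum_j(\Delta_j+\Delta_j^{-1}\ln(e+\Delta_j^{-1}))$ when only the optimal mean is known. They also prove lower bounds for the initial linear phase and the final logarithmic phase, and theirs is the work closest to ours. Lattimore [15] proves finite-time instance-dependent lower bounds for algorithms that also do well on other instances. Many or infinitely many good arms are studied in [3, 4, 8, 18, 21], for particular priors or in the worst case over a class. Testing one arm at a time is standard there [3, 4]. Zhu and Nowak [21] show that adapting to the number of optimal arms is impossible in general, and possible up to logarithms when the optimal mean is known. These works do not give matching bounds for each instance at each horizon.

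Gap entropy was introduced for best-arm identification by Chen and Li [6] and studied further in [7]. Their conjectures were recently proved in [1, 20]. Those results concern the number of samples needed to find a unique best arm, by algorithms that must be correct on every instance. Our lower bound concerns regret at a finite horizon and has no such correctness requirement. From this literature we borrow the allocation of error probabilities across dyadic scales [6, 7] and tests with geometrically growing stages [12]. Lemma 3 is a version of the arm-swapping arguments in [11, 17]. The iterated logarithm in Theorem 4 is the regret counterpart of Farrell's bound for sequential tests [9].

## 3 Regret Bounds

Arm $j\in\{1,\dots,K\}$ gives i.i.d. rewards with mean $\mu_j\in\mathbb R$, independently across arms. The instance is *sub-Gaussian* if each reward $X$ of arm $j$ satisfies $E e^{z(X-\mu_j)}\le e^{z^2/2}$ for all real $z$. It is *Gaussian* if the rewards are $\mathcal N(\mu_j,1)$. Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $N_j$ be the number of pulls of arm $j$ in $T$ rounds. Regret always means the expected pseudo regret
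$$R_T=\sum_j\Delta_j\,E[N_j].$$

For a Gaussian instance, define
$$R_T^*=\inf_{\text{algorithms}}\ \max_{\text{orderings of the arms}}R_T .$$
The algorithms here may depend on $T$ and on the list of means. We call an algorithm *symmetric* if it starts by relabeling the arms uniformly at random. Adding this step to any algorithm replaces its regret by the average over orderings. Hence $R_T^*$ is the least regret of a symmetric algorithm on the instance.

We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants, and $a\wedge b=\min\{a,b\}$. The *level* of $x\in(0,1]$ is the integer $r\ge0$ with $2^{-r-1}<x\le2^{-r}$. Numbers above $1$ have level $0$, and $0$ has level $\infty$. For $\epsilon\ge0$, put
$$m_\epsilon=|\{j:\Delta_j\le\epsilon\}|,\qquad c(x)=\min\{Tx,\ x+1/x\},$$
$$H_r=\sum_{\substack{j:\ \Delta_j\text{ has level }r\\ \max\{\epsilon,T^{-1/2}\}<\Delta_j\le1}}\frac1{\Delta_j},\qquad H=\sum_rH_r .$$
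The dependence of $H_r$ and $H$ on $\epsilon$ is suppressed. Our complexity measure is
$$\boxed{\ \Psi_T=\min_{\epsilon\ge0}\,(\epsilon T+S_\epsilon),\qquad S_\epsilon=\frac1{m_\epsilon}\Big(\sum_{j:\Delta_j>\epsilon}c(\Delta_j)+\sum_{r:H_r>0}H_r\ln\frac H{H_r}\Big).\ }$$
The minimum is attained at one of the gaps. The term $\epsilon T$ is the cost of settling for an arm with gap $\epsilon$, and $S_\epsilon$ is the cost of finding one. We often use
$$c(x)=Tx\ \text{ if }x\le T^{-1/2},\qquad c(x)\ge\tfrac12(x+1/x)\ \text{ if }x>T^{-1/2}.\tag{1}$$

### 3.1 Known Means and the Screening Algorithm

#### 3.1.1 Screening Algorithm

Call a positive sequence $(\delta_r)_{r\ge0}$ *admissible* if $\sum_r\delta_r\le\frac12$ and $\frac18\le\delta_{r+1}/\delta_r\le8$ for all $r$.

> **Algorithm 1: Screening.** The inputs are $\mu^*$ and a tolerance $\eta\ge0$. Repeat the following *trial* until time runs out.
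>
> 1. Fix an admissible sequence $(\delta_r)$ and put $\ell_r=\ln(1/\delta_r)$.
> 2. Draw an arm uniformly from all $K$ arms.
> 3. In stage $r=0,1,2,\dots$, pull this arm $n_r=\lceil8\cdot4^r\ell_r\rceil$ times. If the average of these $n_r$ rewards is below $\mu^*-\eta-2^{-r}$, reject the arm and end the trial.

When the means are known up to order, we take $\eta$ to be the minimizing $\epsilon$ in $\Psi_T$. In every trial we use
$$\delta_r=\frac1{12}\Big(2^{-r}+\sum_{s:H_s>0}2^{-|r-s|}\frac{H_s}H\Big).\tag{2}$$

#### 3.1.2 Arbitrary Gaps

**Theorem 1.** *For every Gaussian instance and every $T\ge1$,*
$$R_T^*\asymp\Psi_T .$$
*Algorithm 1 with the choices above has $R_T\lesssim\Psi_T$ on every sub-Gaussian instance.*

For the upper bound, an arm within the tolerance survives forever with probability at least $1/2$. Each arm is therefore tried at most $2/m_\epsilon$ times in expectation. The lower bound is Theorem 3 in Appendix A. Together they show that Gaussian noise is, up to constants, the hardest sub-Gaussian noise for every list of means and every horizon.

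#### 3.1.3 Two Types of Arms and Evenly Spaced Means

The first consequence covers the two-type Gaussian instances of [19].

**Corollary 1.** *Suppose a fraction $q\in(0,1)$ of the arms of a Gaussian instance have gap $\mu>0$ and the others are optimal. For all $T\ge1$,*
$$R_T^*\asymp q\mu\,\min\Big\{T,\ \frac{1+\mu^{-2}}{1-q}\Big\}.$$

Thus the linear phase has length of order $(1+\mu^{-2})/(1-q)$. For two arms and small $\mu$, the threshold in [19] has order $1/\mu$. This case has no entropy term and is close to what follows from [5, 11]. In the next one, the entropy changes the rate.

**Corollary 2.** *For the Gaussian instance with $\Delta_j=(j-1)/K$, and $K,T$ above a universal constant,*
$$R_T^*\asymp\min\big\{K\ln K\ln\ln K,\ \sqrt{T\ln T\ln\ln T}\big\}.$$
*With infinitely many Gaussian arms whose means are i.i.d. uniform on $[0,1]$, the optimal Bayes regret relative to the mean $1$ has order $\sqrt{T\ln T\ln\ln T}$.*

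### 3.2 Known Optimal Mean and the Adaptive Screening Algorithm

We now withhold the gaps. The algorithm replaces $H_s/H$ in (2) by a weighted frequency of past rejections. It doubles the tolerance whenever the observed shortfall doubles.

> **Algorithm 2: Adaptive Screening.** The inputs are $\mu^*$ and $T$.
>
> *Inner loop with tolerance $\eta$.* Let $\bar\rho$ be the level of $\eta$. Start with $w_0=1$ and $w_s=0$ for $s\ge1$, and write $W=\sum_sw_s$. Run Algorithm 1, starting each trial with
> $$\delta_r=\frac1{8(r+1)^3}+\frac1{12}\sum_s2^{-|r-s|}\frac{w_s}W.\tag{3}$$
> After a rejection in stage $\rho$, add $2^s$ to $w_s$, where $s=\rho\wedge\bar\rho$.
>
> *Outer loop.* Let $D_t$ be $t\mu^*$ minus the sum of the first $t$ rewards. Phase $k=0,1,\dots$ runs a fresh inner loop with tolerance $\eta_k=2^k/\sqrt T$. It ends when $D_t$ first reaches $\theta_k=\kappa2^k\sqrt T$, where $\kappa$ is a universal constant. A phase whose threshold has already been reached is skipped.

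Let $\Delta_{\max}=\max_j\Delta_j$, and define
$$\Delta_0=\min\big(\{1\}\cup\{\Delta_j:\Delta_j>T^{-1/2}\}\big),\qquad\Gamma=\min\Big\{\Psi_T,\frac1{\Delta_0}\Big\}\ln\ln\frac{16}{\Delta_0}.$$

**Theorem 2.** *On every sub-Gaussian instance and for every $T\ge1$, Algorithm 2 satisfies*
$$R_T\lesssim\Psi_T+\Gamma+\Delta_{\max}\mathbf 1\{\Delta_{\max}>\sqrt T\}.$$
*In particular, $R_T\lesssim\Psi_T\ln\ln(16T)$ whenever $\Delta_{\max}\le\sqrt T$.*

*The inner loop with $\eta=0$ needs only $\mu^*$. It satisfies $\sup_TR_T\lesssim\Psi_\infty+\Gamma$. For $T=\infty$ we read $T^{-1/2}=0$, $c(x)=x+1/x$ and $\Psi_\infty=S_0$.*

Each extra term is bounded by a function of one gap, however many arms there are. In the proof, $\ell_s$ acts as the length of an adaptive code for level $s$. The total cost of learning this code is at most of order $S_\epsilon+\Gamma$. Mistaken rejections of good arms can make $W$ very large, but they raise $\ln W$ by only a constant in expectation.

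## References

[1] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

[4] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*, 2013.

[5] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

[6] L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

[7] L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

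[8] R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

[9] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[10] D. Feldman. Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*, 1962.

[11] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[12] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[13] T. L. Lai and H. Robbins. Optimal sequential sampling from two populations. *Proceedings of the National Academy of Sciences*, 1984.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[15] T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 2018.

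[16] L. Rodman. On the many-armed bandit problem. *Annals of Probability*, 1978.

[17] M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[18] Y. Wang, J.-Y. Audibert, and R. Munos. Algorithms for infinitely many-armed bandits. *NeurIPS*, 2008.

[19] M. Xu and D. Klabjan. Regret bounds and reinforcement learning exploration of EXP-based algorithms. arXiv:2009.09538, 2020.

[20] J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

[21] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## A Lower Bounds on Regret

All instances in this section are Gaussian. Statements about symmetric algorithms apply to arbitrary algorithms after averaging over orderings.

**Theorem 3.** *For every instance and every $T\ge1$, every symmetric algorithm has $R_T\gtrsim\Psi_T$, even if it is designed for this instance and horizon.*

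The proof follows an average survival curve of the arms with the smallest gaps. Suppose the algorithm spends few pulls on an inferior arm $j$. Some of the better arms then produce rewards that look like those of $j$, and the algorithm must abandon a share of them after a similar number of pulls. Each such level forces a drop in the survival curve. The total drop is bounded, so few levels can be cheap. This gives a Kraft inequality, and hence the entropy term.

The next result shows that neither extra term in Theorem 2 can be removed.

**Theorem 4.** *Consider a symmetric algorithm that may depend on $K$, $T$ and $\mu^*$.*

*(a) If $K=2$ and $T\ge16$, there is a gap $\Delta\in[T^{-1/2},1]$ for which $R_T\gtrsim\Delta^{-1}\ln\ln T\gtrsim R_T^*\ln\ln T$.*

*(b) Let $K\ge3$ and $T=K^2$. Either $R_T\ge T/2$ for the gaps $(0,1,\dots,1)$, or $R_T\ge K^3/4$ for the gaps $(0,1,\dots,1,K^3)$. In either case $R_T\gtrsim\sqrt T\,R_T^*$ on that instance.*

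By Theorem 2 and part (a), the optimal worst-case ratio to $R_T^*$ over instances with gaps at most $1$ has order $\ln\ln T$. Theorem 8 of [5] states a bound of order $\ln T$ for $\Delta R_T$, which would contradict this. The argument given there bounds $R_T$ and not $\Delta R_T$.

## B Proof of results in Section 3.1

We let trials run without a time limit, which can only increase regret. In a trial, let $\rho$ be the stage of rejection, with $\rho=\infty$ if there is none. Let $\tau$ be the number of pulls.

**Lemma 1.** *Consider a trial with an admissible sequence on an arm with gap $\Delta$.*

*(a) If $\Delta\le\eta+2^{-r-1}$, then $P(\rho=r)\le\delta_r$.*

*(b) If $\Delta>2\eta$ and $\Delta$ has level $s$, then*
$$P(\rho\ge s)\ge\tfrac12,\qquad E[2^\rho]\lesssim2^s,\qquad\Delta E[\tau]\lesssim(\Delta+1/\Delta)\,\ell_s .$$

### B.1 Proof of Lemma 1

In (a), rejection in stage $r$ requires a deviation of at least $2^{-r-1}$. This has probability at most $\exp(-n_r4^{-r}/8)\le\delta_r$.

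In (b), part (a) applies to every $r<s$, which gives the first claim. For $r\ge s+3$ we have $\Delta-\eta-2^{-r}\ge2^{-s-3}$. The arm therefore passes such a stage with probability at most $e^{-4\ell_r}\le1/16$. It follows that
$$P(\rho\ge r)\le16^{-(r-s-3)_+},$$
which gives the second claim. Admissibility and $\ell_s\ge\ln2$ imply $\ell_r\le\ell_s(1+3|r-s|)$. Hence
$$E[\tau]\le\sum_r10\cdot4^r\ell_s(1+3|r-s|)\,16^{-(r-s-3)_+}\lesssim4^s\ell_s .$$
Finally, $\Delta4^s\le\Delta+1/\Delta$. ∎

### B.2 Proof of Theorem 1

Let $\eta\ge\epsilon$ and $m=m_\epsilon$. By Lemma 1(a), a trial on an arm with gap at most $\eta$ never ends with conditional probability at least $1/2$. This has three consequences, valid even when $(\delta_r)$ depends on earlier trials.

* **(F1)** Given the past at the start of a trial, the expected number of remaining trials, including this one, is at most $2K/m$.
* **(F2)** The expected number of trials on any given arm is at most $2/m$.
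* **(F3)** The expected total number of trials on arms with gap at most $\eta$ is at most $2$.

Now let $\eta=\epsilon$ be the minimizer. The sequence (2) is admissible because $\sum_r2^{-|r-s|}\le3$. It satisfies $\ell_0\le\ln12$, and $\ell_s\le\ln12+\ln(H/H_s)$ when $H_s>0$.

Arms with gap at most $2\epsilon$ cost at most $2\epsilon T$ in total. Consider an arm with $\Delta_j>2\epsilon$. By (1) and Lemma 1(b), the expected cost of one trial on it, within the horizon, is at most a constant times

* $c(\Delta_j)$, if $\Delta_j\le T^{-1/2}$ or $\Delta_j>1$;
* $c(\Delta_j)+\Delta_j^{-1}\ln(H/H_s)$ otherwise, where $s$ is its level.

Summing with (F2) gives $R_T\lesssim\epsilon T+S_\epsilon=\Psi_T$. The reverse inequality is Theorem 3, proved in Appendix D. ∎

### B.3 Proof of Corollaries 1 and 2

For two types, the entropy term vanishes and only $\epsilon\in\{0,\mu\}$ matters. Thus $\Psi_T=\min\{\mu T,\frac q{1-q}c(\mu)\}$. Corollary 1 follows from $q\le\min\{1,\frac q{1-q}\}\le2q$.

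For evenly spaced means, let $\epsilon\le1$ and write
$$\lambda(y)=\ln y\ln\ln y,\qquad y=1/\max\{\epsilon,T^{-1/2},1/K\}.$$
At most $\log_2y+1$ levels have $H_r>0$, and each has $H_r\le2K$. Every level with $2^{-r-1}\ge2/y$ has $H_r\ge K/4$. Arms with gap at most $T^{-1/2}$ contribute at most $K$ to $\sum_jc(\Delta_j)$. The function $\sum_rH_r\ln(H/H_r)$ is nondecreasing in each $H_r$. Therefore
$$m_\epsilon S_\epsilon\asymp K\lambda(y)\quad\text{for }y\ge64,\qquad\epsilon K\le m_\epsilon\le2K/y .$$

The choices $\epsilon=0$ and $\epsilon=\sqrt{\lambda(T)/T}$ give the upper bound. For the lower bound, $y<64$ forces $\epsilon T>T/64$. Otherwise $\epsilon T+S_\epsilon\gtrsim\epsilon T+y\lambda(y)$. This suffices if $y=K$ or $y=\sqrt T$. If $y=1/\epsilon$, then $T/y+y\lambda(y)\gtrsim\sqrt{T\lambda(T)}$, as is seen by treating $y\le T^{1/4}$ and $y>T^{1/4}$ separately.

With infinitely many arms, run Algorithm 1 with $\mu^*=1$ and a fresh arm in each trial. The upper bound holds with averages over arms replaced by integrals. For the lower bound, any algorithm uses at most $T$ arms, so we may draw $K=T$ means and condition on their unordered list. By Chernoff bounds, with probability tending to one, the number of gaps in $[0,T^{-1/2}]$ and in each level above $T^{-1/2}$ is within a constant factor of the evenly spaced count. The same calculation and Theorem 3 then apply. ∎

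## C Proof of results in Section 3.2

Let $\epsilon$ attain the minimum in $\Psi_T$, and write $m=m_\epsilon$ and $S=S_\epsilon$. By (1), $H/m\le2S$.

**Lemma 2.** *Let $\eta\ge\max\{\epsilon,T^{-1/2}\}$. In an unlimited run of the inner loop, the expected regret from arms with gap above $2\eta$ is at most a universal constant times $S+\Gamma$. This also holds for $T=\infty$ with $\eta=\epsilon=0$.*

### C.1 Proof of Lemma 2

The sequence (3) is admissible, so Lemma 1 and (F1)–(F3) apply. Put $B=1+S$ and $V=\ln(1+W/B)$. Initially $V\le\ln2$.

*Step 1: growth of $V$.* Consider a trial on an arm with gap at most $\eta$. We have $B\ge1$, and $W\ge2^s$ whenever $w_s>0$. By Lemma 1(a), the expected increase of $V$ is at most
$$\sum_r\delta_r\ln\Big(1+\frac{2^r}{B+W}\Big)\le\sum_r\frac{\ln(1+2^r)}{8(r+1)^3}+\frac1{12}\sum_s\frac{w_s}W\sum_r2^{-|r-s|}\ln(1+2^{r-s})\lesssim1 .$$
By (F3), these trials contribute a constant in total.

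In a trial on an arm with $\Delta_j>\eta$, the expected increase is at most $E[2^{\rho\wedge\bar\rho}]/B\lesssim c(\Delta_j)/B$. For $\Delta_j>2\eta$, this follows from Lemma 1(b) and (1). For $\Delta_j\le2\eta$, it follows from $2^{\bar\rho}\le\max\{1,2/\Delta_j\}$ and (1). By (F2), these trials contribute at most a constant times $S/B\le1$.

The final value of $V$ thus has bounded expectation. Let $V_i$ be its value at the start of trial $i$. In $\sum_iV_i$, each increment is counted once for every later trial. Hence (F1) gives
$$E\Big[\sum_iV_i\Big]\lesssim K/m.\tag{4}$$

*Step 2: the size of $\ell_s$.* Consider an arm with $2\eta<\Delta_j\le1$ and level $s$. This arm is counted in $H_s$, and $s\le\bar\rho$. Let $v_s$ be the number of earlier trials with $\rho\ge s$. Each of them adds $2^s$ to $\sum_{s'}2^{-|s-s'|}w_{s'}$. Therefore
$$\delta_s\ge\max\Big\{\frac1{8(s+1)^3},\ \frac{v_s2^s}{12W}\Big\}.$$
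Write $p_s=H_s/H$ and $\ln_+x=\max\{0,\ln x\}$. Define
$$g_s(0)=3\ln(s+1),\qquad g_s(v)=\ln_+\frac{Sp_s}{v2^s}\quad(v\ge1).$$
For $v\ge1$ we have $\ln\frac{Bp_s}{v2^s}\le\ln2+g_s(v)$. In all cases, then,
$$\ell_s\le\ln24+\ln(1/p_s)+V+g_s(v_s).\tag{5}$$

*Step 3: summation.* Since $\ell_0\le\ln8$, arms with gap above $\max\{1,2\eta\}$ cost $\lesssim S$ by Lemma 1(b) and (F2). A trial on an arm from Step 2 has conditional expected cost $\lesssim\ell_s/\Delta_j$. We sum the terms of (5) over these trials.

The first two terms contribute $\lesssim S$ by (F2). The arm of trial $i$ is drawn independently of $V_i$. By (4), the third term therefore contributes $\lesssim(H/K)(K/m)\lesssim S$.

Since $1/\Delta_j<2^{s+1}$, it remains to bound the expected sum of $2^sg_s(v_s)$. By Lemma 1(b), restricting this sum to trials with $\rho\ge s$ loses at most a factor $2$. Each such trial increases $v_s$. For a fixed $s$, each value of $v_s$ thus occurs at most once in the restricted sum. Because $\sum_{v\ge1}\ln_+(x/v)\le x$, the values $v_s\ge1$ contribute at most $2\sum_sSp_s\le2S$.

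Let $s_0$ be the level of $\Delta_0$. By the same argument, the trials with $v_s=0$ contribute at most
$$2\sum_{s\le s_0}2^s\cdot3\ln(s+1)\lesssim\Delta_0^{-1}\ln(s_0+1).$$
By (F2), they also contribute at most $(2H/m)\cdot3\ln(s_0+1)\lesssim S\ln(s_0+1)$. The smaller of these two bounds is $\lesssim\Gamma$. ∎

### C.2 Proof of Theorem 2

The statement for $T=\infty$ is Lemma 2. For finite $T$, let
$$U=\Psi_T+\Gamma+\Delta_{\max}\mathbf 1\{\Delta_{\max}>\sqrt T\}.$$
Let $k_*$ be the least $k\ge0$ with $2^k\sqrt T\ge U$. For $k\ge k_*$ we have $\eta_k\ge\max\{\epsilon,T^{-1/2}\}$ and $\Delta_{\max}\le2^k\sqrt T$.

*Cost of one phase.* Fix $k\ge k_*$. Arms with gap at most $2\eta_k$ cost at most $2\eta_kT$ in phase $k$. For such a gap $x$ we also have $Tx\le\max\{1,Tx^2\}c(x)\le4^{k+1}c(x)$. By (F2), their expected cost is also at most $\epsilon T+2\cdot4^{k+1}S$. Together with Lemma 2, this bounds the expected regret of phase $k$, given the past at its start, by
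$$C_1\min\{2^k\sqrt T,\ 4^kU\}.\tag{6}$$
The universal constant $C_1$ does not depend on $\kappa$. We set $\kappa=64(C_1+2)$.

*Probability of reaching a phase.* The shortfall accumulated within a phase is the sum of the gaps pulled plus a martingale. By Doob's inequality, the maximum absolute value of this martingale has expectation at most $2\sqrt T$. By (6) and Markov's inequality, the shortfall within phase $k$ reaches $\theta_k/4$ with conditional probability at most $1/16$.

Let $F_k$ be the event that $D_t\ge\theta_k$ for some $t\le T$, and let $F_{-1}$ be the sure event. The probability that some reward falls more than $\theta_k/8$ below its mean is at most $Te^{-\theta_k^2/128}\le8^{-k}/16$. If no reward does so, phase $k$ can only start with
$$D_t\le\theta_k/2+\Delta_{\max}+\theta_k/8\le3\theta_k/4 .$$
Consequently $P(F_k)\le8^{-k}/16+P(F_{k-1})/16$ for $k\ge k_*$. By induction, $P(F_{k-1})\le8^{-(k-k_*)}$.

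*Summation.* If $k_*=0$, then (6) gives $R_T\le C_1\sum_k8^{-k}4^kU\lesssim U$.

If $k_*>0$, then $\sqrt T<U$ and $2^{k_*}\sqrt T<2U$. The phases $k\ge k_*$ cost at most $C_1\sum_{k\ge k_*}8^{-(k-k_*)}2^k\sqrt T\lesssim U$. Just before the last pull of the earlier phases, $D_t<\theta_{k_*-1}$. By Doob's inequality again, those phases cost at most $\theta_{k_*-1}+2\sqrt T+\Delta_{\max}\lesssim U$. ∎

## D Proof of results in Appendix A

We generate the rewards in advance as an array $(X_{j,n})$, so that the $n$-th pull of arm $j$ reveals $X_{j,n}$. For a symmetric algorithm and any fixed array, exchanging rows $i$ and $j$ exchanges $i$ and $j$ in the law of the sequence of pulls.

We use one known inequality [11, Inequality (6) and Remark 2]. Run an algorithm up to a bounded stopping time on Gaussian instances with means $\mu$ and $\mu'$. Let $Q\in[0,1]$ be determined by the history, including the algorithm's randomization. Then
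$$\mathrm{kl}(E[Q],E'[Q])\le\tfrac12\sum_j(\mu_j-\mu_j')^2\,E[\text{number of rewards observed from arm }j],\tag{7}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Fix a symmetric algorithm and define the survival curves
$$u_j(n)=E[N_j\wedge n]/n .$$
They are nonincreasing in $n$. For integers $1\le a<b$, let
$$\psi_{a,b}(N)=\frac{N\wedge a}a-\frac{N\wedge b}b .$$
This function takes values in $[0,1]$ and vanishes for $N\ge b$. Also, $E[\psi_{a,b}(N_j)]=u_j(a)-u_j(b)$.

**Lemma 3.** *If $1\le n\le T$ and $(n-1)(\mu_i-\mu_j)^2\le1$, then $u_i(n)\le9u_j(n)$.*

We may assume that some gap is positive, since otherwise $\Psi_T=0$. The first pull is uniform, so $R=R_T>0$. From here through Section D.3, set
$$\epsilon=2R/T,\qquad G=\{j:\Delta_j\le\epsilon\},\qquad m=|G|,\qquad a_j=T\wedge\lceil\Delta_j^{-2}\rceil\quad(j\notin G).$$
Arms outside $G$ receive at most $T/2$ pulls in expectation. Some $i\in G$ therefore has $u_i(n)\ge u_i(T)\ge1/(2m)$ for all $n\le T$. For $j\notin G$ we have $|\mu_i-\mu_j|\le\Delta_j$, so Lemma 3 gives
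$$u_j(a_j)\ge\frac1{18m}.\tag{8}$$

For an integer $h\ge1$, call arm $j$ *$h$-light* if
$$\max\{\epsilon,T^{-1/2}\}<\Delta_j\le1\qquad\text{and}\qquad E[N_j]\le\frac h{m\Delta_j^2}.$$

**Lemma 4.** *At most $e^{9000h}$ levels contain an $h$-light arm.*

### D.1 Proof of Lemma 3

Stop the game when $i$ or $j$ is selected for the $n$-th time, before that reward is revealed. If this never happens, stop at time $T$. Let $N_i',N_j'$ be the numbers of selections, and put $x=E[N_i']/n$ and $y=E[N_j']/n$.

Exchange the means of $i$ and $j$. By symmetry, the expectation of $N_i'/n$ becomes $y$. If $n=1$, no reward of either arm is observed. If $n\ge2$, then $n(\mu_i-\mu_j)^2\le2$. In both cases, (7) gives $\mathrm{kl}(x,y)\le x+y$. Since $\mathrm{kl}(x,y)\ge x\ln(x/y)+y-x$, we obtain $x\le e^2y$.

Finally, $N_i\wedge n\le N_i'+N_j'$ and $N_j'\le N_j\wedge n$. Hence $u_i(n)\le(1+e^2)y\le9u_j(n)$. ∎

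### D.2 Proof of Lemma 4

Put $M=1000h$ and $L=\lceil e^{8M}\rceil$. Since $2LM\le e^{9000h}$, it suffices to rule out $2LM$ levels with an $h$-light arm.

Suppose they exist. Take every $M$-th such level and one light arm from each. This gives arms $j_1,\dots,j_{2L}$ whose gaps decrease by a factor of at least $2^{M-1}$ at each step. A light arm has $\Delta_j^{-2}\le a_j\le2\Delta_j^{-2}$, so
$$Ma_{j_l}\le a_{j_{l+1}}.\tag{9}$$
The decoys are the arms in $I=G\cup\{j_{L+1},\dots,j_{2L}\}$. Write
$$k=|I|=m+L,\qquad\bar u(n)=\frac1k\sum_{i\in I}u_i(n).$$

Fix $j\in\{j_1,\dots,j_L\}$. Put $\Delta=\Delta_j$, $a=a_j$, $b=Ma$ and $\psi=\psi_{a,b}$. We will show that
$$\bar u(a)-\bar u(b)\ge\frac{e^{-2M}}{400m}.\tag{10}$$

*Step 1: arm $j$ is abandoned on typical rewards.* Lightness gives $E[N_j]/b\le1/(1000m)$. With (8), this yields
$$P(N_j\ge b)\le\frac1{1000m},\qquad E[\psi(N_j)]\ge\frac1{18m}-\frac1{1000m}.\tag{11}$$
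Let
$$A=\Big\{x\in\mathbb R^b:\ \Delta\sum_{n\le b}(x_n-\mu_j)\ge-M\Big\},$$
and let $A_j$ be the event that the first $b$ entries of row $j$ lie in $A$. Then $P(A_j)\ge1/2$.

Write $Z_n=\sum_{t\le n}(X_{j,t}-\mu_j)$ and $\nu=N_j\wedge b$. The variable $Z_\nu$ is a sum of martingale differences over the rounds of the game, so $E[Z_\nu^2]=E[\nu]\le h/(m\Delta^2)$. By Chebyshev's inequality,
$$P(\Delta Z_\nu<-M)\le\frac h{mM^2}\le\frac1{1000m}.$$
Given the entire history of the game, the unobserved sum $Z_b-Z_\nu$ is a centered Gaussian, possibly degenerate. It is nonnegative with probability at least $1/2$. Therefore
$$E[\psi(N_j);A_j]\ge\frac12\Big(\frac1{18}-\frac2{1000}\Big)\frac1m\ge\frac1{40m}.\tag{12}$$

*Step 2: marking the decoys.* Let $f_i$ be the density of the first $b$ entries of row $i$. For $i\in I$, the difference $d=\mu_i-\mu_j$ lies in $[0,\Delta]$. Since $\Delta^2b\le2M$, every $x\in A$ satisfies
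$$\frac{f_j(x)}{f_i(x)}=\exp\Big(-d\sum_{n\le b}(x_n-\mu_j)+\frac{d^2b}2\Big)\le e^{2M}.$$
Using independent coins hidden from the algorithm, mark each $i\in I$ with probability
$$e^{-2M}\mathbf 1_A(x)\frac{f_j(x)}{f_i(x)},$$
where $x$ consists of the first $b$ entries of row $i$. Let $B_i$ be the event that $i$ is marked. These events are independent, and each has probability $p=e^{-2M}P(A_j)\ge e^{-2M}/2$.

On $B_i\cap A_j$, the first $b$ entries of rows $i$ and $j$ have joint sub-probability density
$$e^{-2M}\,\mathbf 1_A(x)f_j(x)\,\mathbf 1_A(y)f_j(y).$$
This is symmetric in $x$ and $y$, and the other rows are independent of it. On this event, the two arms are therefore exchangeable until one of them has been pulled $b$ times. It follows that
$$E[\psi(N_j);B_i,A_j,N_i<b]=E[\psi(N_i);B_i,A_j,N_j<b]\le E[\psi(N_i)].$$
If $N_i\ge b$ and $\psi(N_j)>0$, then $i$ is the first of the two arms to reach $b$ pulls. The same exchangeability gives
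$$E[\psi(N_j);B_i,A_j,N_i\ge b]\le P(B_i,A_j,\ j\text{ is the first to reach }b\text{ pulls})\le P(B_i,N_j\ge b).$$
Let $Y$ be the number of marked arms. Adding these inequalities and summing over $i\in I$, we obtain
$$k\big(\bar u(a)-\bar u(b)\big)\ge E[Y\psi(N_j);A_j]-E[Y;N_j\ge b].\tag{13}$$

*Step 3: concentration of the marks.* The variable $Y$ is binomial with parameters $k$ and $p$. Each of the events $\{Y<kp/2\}$ and $\{Y>2kp\}$ has probability at most $e^{-kp/8}$. Using $Y\le k$ and (11)–(13),
$$\bar u(a)-\bar u(b)\ge\frac p{80m}-\frac p{500m}-2e^{-kp/8}\ge\frac p{100m}-2e^{-kp/8}.$$
This step does not require $Y$ to be independent of the algorithm's decisions. Since $k\ge e^{8M}$, we have $p\ge k^{-1/4}/2$. Since also $k\ge m$ and $k\ge e^{8000}$,
$$2e^{-kp/8}\le2e^{-k^{3/4}/16}\le\frac{k^{-5/4}}{400}\le\frac p{200m}.$$
This proves (10).

*Step 4: adding the drops.* By (9), the intervals $[a_{j_l},Ma_{j_l})$ for $l\le L$ are disjoint. The function $\bar u$ is nonnegative and nonincreasing. Summing (10), and then using Lemma 3 and the lightness of $j_1$, gives
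$$\frac{Le^{-2M}}{400m}\le\bar u(a_{j_1})\le9u_{j_1}(a_{j_1})\le\frac{9h}m .$$
This contradicts $L\ge e^{8M}$. ∎

### D.3 Proof of Theorem 3

For $j\notin G$, (8) gives $E[N_j]\ge a_j/(18m)$. Also,
$$\Delta_ja_j\ge\min\{T\Delta_j,\max\{\Delta_j,1/\Delta_j\}\}\ge c(\Delta_j)/2 .$$
Summing over $j\notin G$ yields
$$\frac1m\sum_{j\notin G}c(\Delta_j)\le36R.\tag{14}$$

For each level with $H_r>0$, let $h_r$ be the minimum of $m\Delta_j^2E[N_j]$ over the arms counted in $H_r$. Then $h_r\ge1/18$ and $\sum_rh_rH_r\le mR$. Level $r$ contains an $\lceil h_r\rceil$-light arm, so Lemma 4 gives
$$\sum_re^{-9001\lceil h_r\rceil}\le\sum_{h\ge1}e^{9000h}e^{-9001h}<1 .$$
By Gibbs' inequality and $\lceil h_r\rceil\le19h_r$,
$$\sum_rH_r\ln\frac H{H_r}\le9001\sum_rH_r\lceil h_r\rceil\le9001\cdot19\,mR.\tag{15}$$
Combining (14), (15) and $\epsilon T=2R$ gives $\Psi_T\le\epsilon T+S_\epsilon\le2\cdot10^5R$. ∎

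### D.4 Proof of Theorem 4

(a) Let arm 2 have gap $\Delta$, and write $E_\Delta$ for the corresponding expectation. Let $h$ be the maximum of $\Delta^2E_\Delta[N_2]$ over $\Delta=2^{-r}$ with $1\le4^r\le T$.

Fix such a $\Delta$ and put $a=\Delta^{-2}$. Since $N_1+N_2=T\ge a$, we have $u_1(a)+u_2(a)\ge1$. Lemma 3 then gives $u_2(a)\ge1/10$, so $h\ge1/10$. Choose a power $M$ of $4$ in $[20h,80h]$. Then
$$E_\Delta[\psi_{a,Ma}(N_2)]\ge\frac1{10}-\frac hM\ge\frac1{20}.$$

Compare with the instance in which both means equal $\mu^*$. The right side of (7) is at most $h/2$. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, we get
$$E_0[\psi_{a,Ma}(N_2)]\ge e^{-10h-14}.$$
Sum this over the values $a=1,M,M^2,\dots$ that do not exceed $T$. There are at least $\ln T/\ln M$ of them, and the functions $\psi_{a,Ma}$ telescope to at most $1$. Thus $\ln T\le e^{10h+14}\ln(80h)$, which implies $h\gtrsim\ln\ln T$. At the maximizing gap, $R_T=h/\Delta$, while Theorem 1 gives $R_T^*\lesssim1/\Delta$.

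(b) Suppose $R_T<T/2$ on the first instance. Then the optimal arm 1 is pulled with probability at least $1/2$. By symmetry, arms $1$ and $K$ are equally likely to be the first of the two to be pulled. So arm $K$ is pulled with probability at least $1/4$. Whether it is ever pulled does not depend on its own rewards. The regret on the second instance is therefore at least $K^3/4$.

Theorem 1 gives $R_T^*\lesssim K$ on the first instance, using $\epsilon=0$. It gives $R_T^*\lesssim K^2$ on the second, using $\epsilon=1$. In either case the ratio $R_T/R_T^*$ is at least of order $K=\sqrt T$. ∎

## E Contribution

### E.1 Upper Bounds

Screening one arm at a time is optimal up to a constant on every Gaussian instance at every horizon. When the gaps are at most $\sqrt T$, knowing only the optimal mean costs at most a factor of order $\ln\ln T$. The excess is also at most of order $\Delta_0^{-1}\ln\ln(16/\Delta_0)$. Algorithm 2 uses the horizon, and we do not know whether its finite-horizon guarantee can be obtained without it.

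### E.2 Lower Bounds

Theorem 3 settles the arbitrary-horizon question of [19] for Gaussian MAB, up to constants that we have not optimized. By Theorem 1, no lower bound of larger order holds for all symmetric algorithms on any instance. Theorem 4(b) identifies a cost specific to unbounded means: one very poor arm can raise the price of not knowing the instance to a power of $T$. Our lower bounds use Gaussian noise, and we do not claim the formula for other reward distributions.
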